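# Switching Control for Identifiability of Linear Systems of Unknown Order: The Exact Number of Generic Rank-One Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much switching a feedback controller needs in order to identify a continuous-time linear plant without probing signals. Battistelli and Tesi showed that $2M+1$ generic modes suffice for an analytic family with $M$ parameters. We show that the dependence on $M$ can be removed. For $m$ inputs and $p$ outputs, a generic sequence of
$$m+\lceil m/2\rceil(p-1)$$
rank-one changes of a static gain determines the transfer matrix of every observable, strictly proper plant. This holds for every plant order, every nonzero initial state and every choice of switching instants. The number is exact: any shorter generic rank-one sequence confuses two minimal plants of order at most $m$. When gains may be reused and changes may have any rank, the least number of distinct static gains giving the same guarantee is $m+p$. Dynamic controllers of any order need more than $\max(m,p)$ modes. A linear estimation error bound for compact families is also derived.

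## I. Introduction

A plant operating in closed loop often has to be identified without an external test signal, for example when it is monitored continuously for faults. The controller must then generate all the excitation from the plant's own transient.

Battistelli and Tesi [1] showed that switching makes this possible. Consider an analytic $M$-parameter family of observable plants with distinct transfer matrices and no shared uncontrollable eigenvalues. Then a generic controller with $2M+1$ linear time-invariant modes is *globally discerning*: different plants produce different data from all nonzero initial states. The proof applies Sontag's theorem on $2r+1$ experiments [2] to the closed-loop characteristic polynomials. For unstructured plants of order $n$ one has $M=n(m+p)$, so the bound grows with $n$ and gives nothing when $n$ is unknown.

As noted in [1], the number $2M+1$ is tight for general analytic maps. A switched loop has more structure, because its state is carried across each switch. In this paper we use that structure to obtain bounds that involve only $m$ and $p$, and we prove lower bounds showing how far they can be reduced.

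The main result concerns static gains that change by a rank-one matrix at each switch. For generic changes, one experiment serves for all observable plants of all orders if and only if it contains at least
$$S^*(m,p)=m+\lceil m/2\rceil(p-1) \tag{1}$$
switches. For large $m$ and $p$ this is about half the number of entries of the gain. The lower bound comes from plants that use two consecutive switches to steer their output into a direction that the next $p-1$ switches do not sense.

Further results drop the rank-one restriction. If the guarantee must hold for all switching instants, exactly $m+p$ distinct static gains are needed. Consequently, (1) is optimal among all static controllers when $m\le2$ or $p=1$. Controller dynamics cannot reduce the number of modes by more than a factor of two.

Earlier work uses other sources of excitation. Söderström, Ljung and Gustavsson [3] obtain identifiability by switching among about $1+m/p$ regulators, with noise exciting all outputs and asymptotically long records; see also [4]. Universal inputs [5], [6] are external signals, designed for a known order bound. The idea of identifying a system from the nonsmooth points of its input is due to earlier work such as [7], where the input is freely chosen. Here the plant itself decides whether a switch produces a nonsmooth point. Our counting argument uses the "juggling" map associated with a sequence of vectors in the theory of positroids [8].

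Section II states the problem and Section III gives the main results. Section IV treats least-squares estimation, and Section V contains an example. The proofs are collected in the Appendix.

*Notation.* $\mathbb R(s)$ is the field of real rational functions, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $\mathcal L_2$ norm on the observation interval. We write $\partial=d/dt$. An *exponential polynomial* is a solution on $\mathbb R$ of a homogeneous linear differential equation with constant coefficients. Vectors in $\mathbb R^k$ are in *general position* if any $k$ or fewer of them are linearly independent.

## II. Framework and objectives

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{2}$$
with $u\in\mathbb R^m$, $y\in\mathbb R^p$ and transfer matrix $P(s)=C(sI-A)^{-1}B$. Its order is finite but unknown. As in [1], we assume throughout:

**A1.** The pair $(A,C)$ is observable.

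A *schedule* is a list of controller modes $(F_j,G_j,H_j,K_j)$, $j=0,\dots,S$, of a common order. It has $S$ switches. Modes may be repeated, and $N\le S+1$ denotes the number of distinct ones. A *timing* is a sequence $t_0<\dots<t_{S+1}$. On $\mathcal I_j=[t_j,t_{j+1})$ the controller is
$$\dot\xi=F_j\xi-G_jy,\qquad u=H_j\xi-K_jy, \tag{3}$$
and $\xi$ is continuous at the switches. The data are $z=\mathrm{col}(u,y)$ on $\mathcal I=[t_0,t_{S+1})$.

A schedule is *static* if it has no controller state, so that $u=-K_jy$. A static schedule is *rank-one* if
$$K_j-K_{j-1}=b_jc_j^\top,\qquad j=1,\dots,S, \tag{4}$$
with nonzero *actuator directions* $b_j\in\mathbb R^m$ and nonzero *sensor directions* $c_j\in\mathbb R^p$.

**Definition 1.** A schedule is *universally discerning* if, for every timing, no two plants with different transfer matrices can produce the same nonzero data. The orders and initial states of the two plants are arbitrary.

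A schedule *fails* at a timing if two minimal plants of equal order, with different transfer matrices, can produce the same nonzero data. ∎

For a static schedule, A1 implies that $z=0$ only if $x(t_0)=0$. A universally discerning static schedule is therefore globally discerning, in the sense of [1], for every family of observable plants with distinct transfer matrices. Independence of the timing is also a feature of the guarantee in [1, Lemma 1]. Failure is defined through minimal plants so that the lower bounds do not rest on uncontrollable dynamics.

## III. Main results

Call $z$ *piecewise exponential* if it agrees on each $\mathcal I_j$ with an exponential polynomial $z_j=\mathrm{col}(u_j,y_j)$. All closed-loop data have this form. Put $z_{-1}=0$, and let $\mathrm{col}(U_j(s),Y_j(s))$ be the Laplace transform of
$$\tau\mapsto z_j(t_j+\tau)-z_{j-1}(t_j+\tau),\qquad \tau\ge0 .$$
These strictly proper rational vectors record the change in the data at $t_j$.

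**Lemma 1.** A piecewise exponential $z$ is an input/output trajectory of (2) from $x(t_0)=x_0$ if and only if
$$Y_0=C(sI-A)^{-1}x_0+PU_0,\qquad Y_j=PU_j\quad(1\le j\le S). \tag{5}$$
∎

Thus the data determine $P$ when $U_1,\dots,U_S$ span $\mathbb R(s)^m$. The next lemma is a converse, and it underlies all our lower bounds.

**Lemma 2.** Let $z\neq0$ be piecewise exponential and satisfy (3) with $\xi(t_0)=0$.

(i) Suppose there are $e\in\mathbb R^m$ and strictly proper rational matrices $P_\lambda$, $\lambda>0$, such that
$$P_\lambda(U_0+\lambda e)=Y_0,\qquad P_\lambda U_j=Y_j\quad(1\le j\le S). \tag{6}$$
Then the schedule fails at the given timing, on minimal realizations of two of the $P_\lambda$.

(ii) Such $e$ and $P_\lambda$ exist if $U_1,\dots,U_S$ do not span $\mathbb R(s)^m$ and some strictly proper rational $Q$ satisfies $Y_j=QU_j$ for $1\le j\le S$. ∎

### A. The number of rank-one switches

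For a rank-one schedule, call switch $j$ *silent* if $c_j^\top y_{j-1}\equiv0$, and *active* otherwise. The following notion describes the possible sets of active switches.

**Definition 2.** Let $J=\{l_1<\dots<l_g\}\subseteq\{1,\dots,S\}$, and put $l_0=0$, $l_{g+1}=S+1$. A nonempty $J$ is *admissible* if
$$c_{l_i}\notin\operatorname{span}\{c_j:\ l_{i-1}<j<l_{i+1},\ j\ne l_i\},\qquad i=1,\dots,g. \tag{7}$$
The empty set is admissible if $c_1,\dots,c_S$ do not span $\mathbb R^p$. ∎

**Lemma 3.** Suppose that, under a rank-one schedule, two plants with different transfer matrices produce the same nonzero data. Then:

(i) $y_j=y_{j-1}$ at every silent switch;

(ii) some nonzero $w\in\mathbb R^m$ satisfies $w^\top b_j=0$ at every active switch;

(iii) the set of active switches is admissible. ∎

Condition (7) couples the silent switches on both sides of an active one. It holds because a strictly proper plant cannot change the direction of its output instantaneously. This coupling produces the factor $1/2$ in (1).

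When the actuator directions are in general position, Lemma 3 leads to an exact test.

**Proposition 1.** Consider a rank-one schedule with $b_1,\dots,b_S$ in general position. If every admissible set has at least $m$ elements, the schedule is universally discerning. Otherwise it fails at every timing, on plants of order at most $m$. ∎

It remains to find how small an admissible set can be.

**Lemma 4.** Let $c_1,\dots,c_S\in\mathbb R^p$ be nonzero.

(i) If they are in general position and $S\ge S^*(m,p)$, every admissible set has at least $m$ elements.

(ii) If $S<S^*(m,p)$, some admissible set has fewer than $m$ elements. ∎

Combining the last two statements gives the main result.

**Theorem 1.** Consider a rank-one schedule with arbitrary $K_0$ and with $b_1,\dots,b_S$ in general position.

(i) If $S\ge S^*(m,p)$ and $c_1,\dots,c_S$ are in general position, the schedule is universally discerning.

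(ii) If $S<S^*(m,p)$, then for every choice of $c_1,\dots,c_S$ the schedule fails at every timing, on plants of order at most $m$.

In particular, for fixed $K_0$, the universally discerning choices of $(b_j,c_j)_{j\le S}$ contain an open dense set of full measure when $S\ge S^*$. They lie in a proper algebraic set when $S<S^*$. ∎

Part (i) needs no analytic parameterization, no order bound and no condition on uncontrollable eigenvalues. An explicit choice is
$$b_j=\varepsilon\,(1,j,\dots,j^{m-1})^\top,\qquad c_j=(1,j,\dots,j^{p-1})^\top,\qquad\varepsilon\ne0. \tag{8}$$
Part (ii) shows that plants of order at most $m$ already force the full number of switches. Plants of higher order cost nothing more.

Retuning one sensor or one actuator at a time is less efficient. Suppose that $S<mp$ and that all $c_j$, or all $b_j$, are multiples of coordinate vectors. Then some sensor is used fewer than $m$ times, or some actuator fewer than $p$ times. In either case a suitable constant $y\neq0$ gives vectors $U_1,\dots,U_S$ that do not span, and Lemma 2 applies with $Q=0$.

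When the sensor directions are generic, special actuator directions cannot change the order of magnitude either.

**Proposition 2.** A rank-one schedule with $c_1,\dots,c_S$ in general position and $S\le(m-1)\lceil p/3\rceil$ fails at every timing, whatever the $b_j$. ∎

### B. Arbitrary switches and the number of modes

We now remove the rank-one restriction and count distinct modes, as in [1].

**Theorem 2.**

(i) There is a universally discerning static schedule with $N=m+p$. Its gains can be placed in any neighborhood of any given gain.

(ii) No static schedule with $N<m+p$ is universally discerning. Arbitrarily close to every timing there is one at which it fails, on plants of order at most three.

(iii) A schedule of any controller order with $N\le\max(m,p)$ fails at every timing. ∎

The schedule in (i) is specially constructed and revisits its gains many times. Since $N\le S+1$, part (ii) shows that every universally discerning static schedule has at least $m+p-1$ switches. This equals $S^*(m,p)$ when $m\le2$ or $p=1$. In those cases, (8) with $S=S^*$ minimizes both $S$ and $N$ over all static schedules.

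These lower bounds concern schedules that must serve for all plants. A controller tailored to a small known family may need less.

### C. Accounting for stability

Let the plant matrices depend continuously on $\theta$ in a compact set $\bar\Theta$. Suppose that a gain $\bar K$ and a continuous $\Pi(\theta)\succ0$ satisfy
$$(A-B\bar KC)^\top\Pi+\Pi(A-B\bar KC)\prec0\qquad\text{on }\bar\Theta .$$
By compactness, the same inequality holds for all gains near $\bar K$. Take $K_0=\bar K$ and use (8) with $S=S^*$ and small $\varepsilon$. The loop is then exponentially stable on $\bar\Theta$ under arbitrary switching among these gains. Each pass through the schedule from a nonzero state determines the transfer matrix, even for a plant outside $\bar\Theta$ or of a different order.

## IV. Multi-model least-squares estimation

Let $\Theta\subset\mathbb R^{n_\theta}$ be compact. Let $(A(\theta),B(\theta),C(\theta))$ be observable of order $n$ and Lipschitz in $\theta$. The transfer matrix is determined by the Markov parameters
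$$\mu(\theta)=(CB,\ CAB,\ \dots,\ CA^{2n-1}B).$$

Following [1], let $\delta(z,\theta')$ be the $\mathcal L_2$ distance from $z$ to the space of noise-free closed-loop data of plant $\theta'$. The estimate $\hat\theta$ minimizes $\delta(z,\cdot)$ over a finite $\epsilon$-dense subset of $\Theta$. Write the measured data as $z=z^{(\mathrm n)}+z^{(\mathrm f)}$. Here $z^{(\mathrm n)}$ is the noise-free response of the true plant $\theta$ from $x_0\ne0$, and $z^{(\mathrm f)}$ is the effect of disturbances and noise.

**Theorem 3.** Fix such a family, a universally discerning static schedule and a timing. There are constants $\alpha,\beta>0$ such that, for all $\theta,\theta'\in\Theta$ and $x_0\neq0$,
$$\delta(z^{(\mathrm n)},\theta')\ge\alpha\,|\mu(\theta)-\mu(\theta')|\,|x_0|, \tag{9}$$
and
$$|\mu(\theta)-\mu(\hat\theta)|\le\frac1\alpha\Big(\beta\epsilon+\frac{2\|z^{(\mathrm f)}\|_2}{|x_0|}\Big). \tag{10}$$
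∎

The corresponding bound in [1, Theorem 3] involves unspecified class $\mathcal K$ functions. With the error measured in Markov parameters, these functions can here be taken linear. The constants depend on the family, the schedule and the timing.

## V. An example

Let $m=3$ and $p=2$, so that $S^*=5$. Take $K_0=0$, $t_j=j$, and the following directions, both families being in general position.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $b_j^\top$ | $(0,0,1)$ | $(1,0,0)$ | $(0,1,0)$ | $(1,1,1)$ | $(1,2,3)$ |
| $c_j^\top$ | $(0,1)$ | $(1,1)$ | $(-1,1)$ | $(1,0)$ | $(1,2)$ |

### A. Four switches

Stop the experiment at $t=5$. With subscripts now denoting components, consider the plants
$$\dot x_1=u_1-u_2,\qquad \dot x_2=u_2-u_1+\theta(u_3+x_2),\qquad y=x .$$
For $\theta\ne0$ they are minimal and have distinct transfer matrices. From $x(0)=(1,0)^\top$, all of them produce the same data:

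| time | $y^\top$ | $-u^\top$ |
|---|---|---|
| $[0,2)$ | $(1,0)$ | $(0,0,0)$ |
| $[2,3)$ | $(3-t,\ t-2)$ | $(1,0,t-2)$ |
| $[3,5)$ | $(0,1)$ | $(1,1,1)$ |

Indeed, $u_3+x_2=0$ throughout. Switch 2 sets the output in motion, and switch 3 stops it in the direction that switch 4 does not sense.

### B. Five switches

Now apply the fifth switch and observe for any positive time. By Theorem 1, the data determine the transfer matrix among all observable plants with three inputs and two outputs. This holds from every nonzero initial state.

## VI. Conclusions

The amount of switching needed for identifiability can be bounded in terms of the numbers of inputs and outputs alone. For a guarantee covering all observable plants and all timings, generic rank-one schedules need exactly $m+\lceil m/2\rceil(p-1)$ switches, and static schedules need exactly $m+p$ distinct gains.

Two questions remain open. For $m\ge3$ and $p\ge2$, the least number of switches over all static schedules, including nongeneric and higher-rank ones, is only shown to lie between $m+p-1$ and $S^*(m,p)$. For dynamic controllers, the least number of modes is only shown to lie between $\max(m,p)+1$ and $m+p$.

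## Appendix

*Proof of Lemma 1:* The input is the sum over $i$ of the signals $u_i-u_{i-1}$, each switched on at $t_i$. The zero-state response to the $i$-th signal vanishes before $t_i$. After $t_i$ it is an exponential polynomial whose transform, with time origin $t_i$, is $PU_i$.

On $\mathcal I_j$, the plant output is the free response plus the responses with $i\le j$. Exponential polynomials that agree on an interval are identical. Comparing this output with $y$ successively on $\mathcal I_0,\dots,\mathcal I_S$ gives (5). ∎

*Proof of Lemma 2:* (i) Take a minimal realization $(A,B,C)$ of $P_\lambda$ and set $x_0=\lambda Be$. Then $C(sI-A)^{-1}x_0=\lambda P_\lambda e$, so (6) is (5). Hence $z$ is the closed-loop response from $x(t_0)=x_0$, $\xi(t_0)=0$.

Suppose that $P_\lambda=P_{\lambda'}$ with $\lambda\ne\lambda'$. Then (6) gives $P_\lambda e=0$, so (5) also holds with $x_0=0$. This makes $z$ the response of a loop at rest, contradicting $z\ne0$. The $P_\lambda$ are therefore distinct. There are uncountably many of them, so two have the same McMillan degree.

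(ii) Choose a nonzero rational row $W$ with $WU_j=0$ for $1\le j\le S$. After multiplication by a power of $s$, we have $W=w^\top+O(1/s)$ with $w\neq0$. Choose $e$ with $w^\top e=1$ and put
$$P_\lambda=Q+\frac{\big(Y_0-Q(U_0+\lambda e)\big)\,W}{W(U_0+\lambda e)}. \tag{11}$$
The scalar denominator tends to $\lambda$ as $s\to\infty$, so $P_\lambda$ is strictly proper. Substitution gives (6). ∎

*Proof of Lemma 3:* Let $P\ne P'$ be the two transfer matrices, and let $\eta_j$ be the transform of $y_{j-1}(t_j+\cdot)$. By (4),
$$u_j-u_{j-1}=-K_j(y_j-y_{j-1})-b_jc_j^\top y_{j-1}. \tag{12}$$
Together with $Y_j=PU_j$, this gives
$$U_j=-(I+K_jP)^{-1}b_j\,(c_j^\top\eta_j). \tag{13}$$
At a silent switch $U_j=0$, hence $Y_j=0$. This proves (i).

Multiply a nonzero row of $P-P'$ by a power of $s$ to obtain $W=w^\top+O(1/s)$ with $w\ne0$. Lemma 1 gives $WU_j=0$ for $j\ge1$. At an active switch $c_j^\top\eta_j\neq0$, so $W(I+K_jP)^{-1}b_j=0$. Letting $s\to\infty$ proves (ii).

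For (iii), suppose first that no switch is active. Then $y$ is a single nonzero exponential polynomial annihilated by every $c_j^\top$, so the empty set is admissible.

Otherwise let $j=l_i$ be active, and suppose that (7) fails. Write $c_j=c_-+c_+$, where $c_-$ is a combination of the $c_k$ with $l_{i-1}<k<j$, and $c_+$ of those with $j<k<l_{i+1}$. By (i), $c_-^\top y_{j-1}\equiv0$ and $c_+^\top y_j\equiv0$. In transforms, $c_-^\top\eta_j=0$ and $c_+^\top(\eta_j+Y_j)=0$. Using (13),
$$c_j^\top\eta_j=-c_+^\top Y_j=\big[c_+^\top P(I+K_jP)^{-1}b_j\big]\,c_j^\top\eta_j .$$
Since $c_j^\top\eta_j\ne0$, the bracket equals $1$. This is impossible, because the bracket is strictly proper. ∎

*Proof of Proposition 1:* By general position, a nonzero $w$ annihilates at most $m-1$ of the $b_j$. If the schedule is not universally discerning, Lemma 3 therefore yields an admissible set with at most $m-1$ elements.

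Conversely, let $J=\{l_1<\dots<l_g\}$ be admissible with $g\le m-1$, and fix any timing. We construct the data first and the plants afterwards.

If $g=0$, let $y$ be a nonzero constant orthogonal to all $c_j$. If $g\ge1$, use (7) to choose $v_i\in\mathbb R^p$ with
$$c_{l_i}^\top v_i=1,\qquad c_j^\top v_i=0\quad(l_{i-1}<j<l_{i+1},\ j\ne l_i).$$
Let $y$ be the continuous function that equals $v_i$ at $t_{l_i}$, is affine between these instants, and is constant before $t_{l_1}$ and after $t_{l_g}$. In both cases put $u=-K_jy$ on $\mathcal I_j$.

For $j\notin J$, $j\ge1$, we have $y_j=y_{j-1}$. Moreover, $c_j^\top$ annihilates the one or two vectors that define this piece of $y$. Hence $U_j=0$ and $Y_j=0$. For $j\in J$, continuity of $y$ and (12) give
$$Y_j=\frac{\text{const}}{s^2},\qquad U_j=-\frac{b_j}{s}+\frac{\text{const}}{s^2}. \tag{14}$$
Finally, $U_0$ and $Y_0$ are constant vectors divided by $s$.

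Let $B_J$, $U_J$, $Y_J$ be the matrices with columns $b_j$, $U_j$, $Y_j$, $j\in J$. Since $B_J$ has rank $g<m$, it can be completed to an invertible real matrix $[e,\ B_J,\ B']$, where $e$ is a single column. Define
$$P_\lambda=[\,Y_0,\ sY_J,\ 0\,]\;[\,U_0+\lambda e,\ sU_J,\ B'\,]^{-1}.$$
As $s\to\infty$, the first matrix tends to zero and the matrix being inverted tends to $[\lambda e,\,-B_J,\,B']$. Thus $P_\lambda$ is strictly proper, and it satisfies (6).

Multiply the first $g+1$ columns of both matrices by $s$. This gives a polynomial matrix fraction for $P_\lambda$ whose denominator has determinant of degree $g+1$. The McMillan degree of $P_\lambda$ is therefore at most $g+1\le m$, and Lemma 2(i) applies. ∎

*Proof of Lemma 4:* (i) Since $S^*\ge p$, the empty set is not admissible. Suppose that $J$ is admissible with $1\le g\le m-1$ elements. The indices outside $J$ form $g+1$ blocks, possibly empty. By (7) and general position, two adjacent blocks together contain at most $p-1$ indices. Grouping the blocks in pairs gives
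$$S\le g+\lceil (g+1)/2\rceil(p-1)\le S^*-1,$$
a contradiction.

(ii) We may assume that the $c_j$ span $\mathbb R^p$, since otherwise the empty set is admissible. We construct $p+1$ admissible sets whose sizes add up to $2S$.

Write $E(a,k)=\operatorname{span}\{c_j:a<j<k\}$. For $1\le a\le S$, let $\pi(a)$ be the least $k\in\{a+1,\dots,S\}$ with $c_a\in E(a,k+1)$, if there is one. This is a noncyclic version of the juggling map of [8, Section 1.2].

If $k=\pi(a)$, minimality gives $c_a\notin E(a,k)$. Hence $c_a$ is a nonzero multiple of $c_k$ modulo $E(a,k)$, and
$$c_a\notin E(a,k),\qquad c_k\notin E(a,k),\qquad c_k\in E(a-1,k). \tag{15}$$
The last two relations determine $a$ from $k$, so $\pi$ is injective.

The map $\pi$ is undefined exactly when $c_a\notin E(a,S+1)$, which happens for $p$ indices. Its image therefore has $S-p$ elements. By (15), the image omits the $p$ indices $k$ with $c_k\notin E(0,k)$, so it omits exactly those.

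Form a directed graph on $\{0,\dots,S\}$, with an edge $i\to\pi(i+1)$ whenever $i<S$ and $\pi(i+1)$ is defined. Each edge increases the index by at least two, and all in-degrees and out-degrees are at most one. There are $S+1$ vertices and $S-p$ edges. The graph is thus a disjoint union of $p+1$ paths, where an isolated vertex counts as a path.

To a path $i_1<\dots<i_r$ associate the nonempty set
$$J=\{i_1,\,i_1+1,\ \dots,\ i_r,\,i_r+1\}\cap\{1,\dots,S\}.$$
We check (7) for both kinds of elements.

- Consider $i_h\in J$. The block to its right is empty. If $h>1$, then (7) reads $c_{i_h}\notin E(i_{h-1}+1,i_h)$, which follows from (15). If $h=1$, it reads $c_{i_1}\notin E(0,i_1)$, which holds because $i_1$ is not in the image of $\pi$.
- Consider $i_h+1\in J$. The block to its left is empty. If $h<r$, then (7) reads $c_{i_h+1}\notin E(i_h+1,i_{h+1})$, which follows from (15). If $h=r$, it reads $c_{i_r+1}\notin E(i_r+1,S+1)$, which holds because $\pi(i_r+1)$ is undefined.

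So all $p+1$ sets are admissible. The vertices $0$ and $S$ each contribute one element to the set of their path, and every other vertex contributes two. The sizes therefore add up to $2S$, and at least $p-1$ of them are even. If all sizes were at least $m$, we would have
$$2S\ge 2m+(p-1)\cdot2\lceil m/2\rceil=2S^*,$$
contrary to $S<S^*$. ∎

*Proof of Theorem 1:* Parts (i) and (ii) follow from Proposition 1 and Lemma 4. The last assertion holds because general position fails only on a proper algebraic set. ∎

*Proof of Proposition 2:* We use Rado's theorem [9]: finitely many finite sets of vectors have linearly independent representatives if every $k$ of the sets together span a space of dimension at least $k$.

Split $\{1,\dots,S\}$ into at most $m-1$ groups of at most $\ell=\lceil p/3\rceil$ consecutive indices. Choose a maximal collection $\mathcal T$ of groups whose actuator directions span a space $V$ with $\dim V\le\#\mathcal T$. The empty collection is allowed. By maximality, any $k$ other groups span a space of dimension at least $k$ modulo $V$. Rado's theorem gives a set $J$, with one index from each other group, such that the $b_j$, $j\in J$, are independent modulo $V$.

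Delete the groups in $\mathcal T$. In the remaining sequence, the two blocks adjacent to an element of $J$ contain at most $3(\ell-1)\le p-1$ indices in total. By general position, $J$ is admissible for that sequence. Construct $y$ from $J$ as in the proof of Proposition 1, and put $u=-K_jy$ along the full schedule.

Then (14) holds for $j\in J$. For every other $j\ge1$, $Y_j=0$ and $U_j$ is a scalar rational multiple of a vector in $V$. Hence $U_1,\dots,U_S$ span a space of dimension at most $\dim V+\#J\le m-1$.

Choose a real matrix $L$ with $LV=0$ and $LB_J=I$. Put $Q=Y_J(LU_J)^{-1}L$, or $Q=0$ if $J$ is empty. By (14), $Q$ is strictly proper, and $QU_j=Y_j$ for all $j\ge1$. Lemma 2 applies. ∎

*Proof of Theorem 2:* (i) Fix a gain $\bar K$. Choose $m+p-1$ vectors $\bar b_i\in\mathbb R^m$ and $m+p-1$ vectors $\bar c_i\in\mathbb R^p$, each family in general position. They can be arbitrarily small. Put $\bar K_i=\bar K+\bar b_i\bar c_i^\top$. For each $p$-element subset $\{i_1,\dots,i_p\}$ form the list
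$$\bar K,\ \bar K_{i_1},\ \bar K,\ \bar K_{i_2},\ \dots,\ \bar K,\ \bar K_{i_p},$$
and concatenate these lists. The result is a rank-one schedule with $m+p$ gains.

Suppose that two plants with different transfer matrices produce the same nonzero data, and take $w$ from Lemma 3. At most $m-1$ of the $\bar b_i$ are orthogonal to $w$, so one of the subsets contains none of them. All switches inside its list are silent. During that list, $y$ is a single exponential polynomial annihilated by $p$ independent vectors.

Thus $y$ and $u$ vanish on an interval, and by A1 so does $x$. Closed-loop transition matrices are invertible, so $z=0$ on $\mathcal I$. This is a contradiction.

(ii) The complex $m\times p$ matrices of rank one form a projective variety of dimension $m+p-2$. By the projective dimension theorem, it meets the intersection of any $m+p-2$ hyperplanes. Since $N-1\le m+p-2$, there are nonzero $w\in\mathbb C^m$ and $v\in\mathbb C^p$ with $w^\top(K_j-K_0)v=0$ for all $j$. Rescale $w=w_R+\mathrm i w_I$ so that $w_I\ne0$.

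Put $\Delta_j=K_j-K_{j-1}$. For $\omega>0$ define
$$y(t)=\operatorname{Re}(ve^{\mathrm i\omega t}),\qquad \rho(s)=(sw_I+\omega w_R)^\top,$$
and let $u=-K_jy$ on $\mathcal I_j$. For $j\ge1$ we have $Y_j=0$ and
$$U_j=-\frac{\Delta_j}{2}\Big(\frac{ve^{\mathrm i\omega t_j}}{s-\mathrm i\omega}+\frac{\bar ve^{-\mathrm i\omega t_j}}{s+\mathrm i\omega}\Big).$$
Since $\rho(\mathrm i\omega)=\omega w^\top$ and $w^\top\Delta_jv=0$, the proper real rational function $\rho U_j$ has no poles. It therefore equals its limit at infinity:
$$\rho U_j=-w_I^\top\Delta_j\,y(t_j).$$

As a function of $t_j$, the right side is zero or a sinusoid of frequency $\omega$. Moving each of $t_1,\dots,t_S$ by at most $\pi/\omega$ makes all these quantities vanish. For large $\omega$ the instants keep their order. Lemma 2 then applies with $Q=0$ and $W=\rho/s$.

Formula (11) becomes $P_\lambda=Y_0\rho/\big(\rho(U_0+\lambda e)\big)$. After clearing $s^2+\omega^2$, this is a rank-one polynomial matrix divided by a cubic. Its McMillan degree is at most three.

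(iii) Let $T_j(s)=K_j+H_j(sI-F_j)^{-1}G_j$. There are a nonzero rational row $W$ and a nonzero rational column $v$ with
$$W(T_j-T_0)v=0\qquad\text{for all }j .$$
Indeed, if $N\le p$, fix $W$ and solve at most $N-1<p$ homogeneous linear equations for $v$ over $\mathbb R(s)$. If $N\le m$, fix $v$ and solve for $W$.

Multiply $v$ by a scalar polynomial so that $v$ and all $X_j=-(sI-F_j)^{-1}G_jv$ are polynomial. Let $d$ bound their degrees. Then $T_jv=K_jv-H_jX_j$ is also polynomial of degree at most $d$. Put $f(t)=\prod_{j=0}^S(t-t_j)^{d+1}$, and on $\mathcal I_j$ define
$$y=v(\partial)f,\qquad \xi=X_j(\partial)f,\qquad u=-(T_jv)(\partial)f .$$
These signals satisfy (3) on each interval. The derivatives of $f$ up to order $d$ vanish at $t_0,\dots,t_S$, so $\xi$ is continuous and $\xi(t_0)=0$. Also $y\ne0$, because $v\neq0$ and $\deg f>d$.

Let $\hat f_j$ be the transform of $f(t_j+\cdot)$. For $j\ge1$ we have $Y_j=0$, and the same vanishing of derivatives gives $U_j=-(T_j-T_{j-1})v\hat f_j$. Hence $WU_j=0$, and Lemma 2 applies with $Q=0$. ∎

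*Proof of Theorem 3:* Let $\mathrm{col}(u,y)=z^{(\mathrm n)}$. The vectors $U_1,\dots,U_S$ span $\mathbb R(s)^m$. Otherwise Lemma 2, with $Q$ the true transfer matrix, would show that the schedule fails.

Let $a$ be the product of the characteristic polynomials of $A(\theta)$ and $A(\theta')$. Let $h$ and $\zeta$ be any solutions of $a(\partial)h=0$ and $a(\partial)\zeta=0$, with values in $\mathbb R^{p\times m}$ and $\mathbb R^p$. Denote by $[h]$ and $[\zeta]$ their derivatives of orders $0,\dots,2n-1$ at zero. Define
$$R(t)=(h*u)(t)+\zeta(t-t_0),\qquad (h*u)(t)=\int_{t_0}^th(t-\tau)u(\tau)\,d\tau .$$
If $R=0$ on $\mathcal I$, the argument of Lemma 1 shows that the transform of $h$ annihilates $U_1,\dots,U_S$. Hence $h=0$, and then $\zeta=0$.

So $\|R\|_2$ is continuous and positive on the compact set given by $\theta,\theta'\in\Theta$, $|x_0|=1$ and $|([h],[\zeta])|=1$. Let $\alpha_0>0$ be its minimum. By homogeneity,
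$$\|R\|_2\ge\alpha_0\,|[h]|\,|x_0| \tag{16}$$
for all $h$, $\zeta$ and $x_0$.

Let $z'=\mathrm{col}(u',y')$ be any noise-free closed-loop data of plant $\theta'$, and let $h_\theta$, $h_{\theta'}$ be the two impulse responses. Then
$$y-y'-h_{\theta'}*(u-u')=(h_\theta-h_{\theta'})*u+\zeta(\cdot-t_0),$$
where $\zeta$ is the difference of the two open-loop free responses. The right side has the form of $R$, with $[h]=\mu(\theta)-\mu(\theta')$. The left side has norm at most $\kappa\|z^{(\mathrm n)}-z'\|_2$, with $\kappa$ uniform on $\Theta$. Thus (16) gives (9) with $\alpha=\alpha_0/\kappa$.

Starting both plants from $x_0$ and using the Lipschitz dependence on the parameter gives $\delta(z^{(\mathrm n)},\theta')\le\beta|\theta-\theta'||x_0|$ for some $\beta$. The remaining step follows [1]. The function $\delta(\cdot,\theta')$ is a distance to a subspace, so it is 1-Lipschitz. Comparing $\hat\theta$ with a sample point within $\epsilon$ of $\theta$ yields
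$$\delta(z^{(\mathrm n)},\hat\theta)\le\beta\epsilon|x_0|+2\|z^{(\mathrm f)}\|_2 .$$
Together with (9), this proves (10). ∎
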